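# Time- and Space-Optimal Loosely-Stabilizing Leader Election in Population Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of electing a leader among $n$ anonymous, randomly interacting agents that start in arbitrary states, and of keeping that leader for polynomial time. The best known protocols either converge in $O(\log n)$ time with $\Theta(\log n)$ states per agent, or in $O(\log^2 n)$ time with $O(\log\log n)$ states. We give a protocol with $O(\log\log n)$ states and $O(\log n)$ expected convergence time, and show that neither bound can be improved. Its transitions are deterministic, and it needs only a polynomial upper bound on $n$. The analysis adapts stabilizing ranking supermartingales, which were proposed in stochastic control for target regions that can be left after they are entered.

## 1 Introduction

Population protocols [2] model large systems of simple agents, such as sensors or molecules, that interact in random pairs. Many protocols rely on a unique leader, so recovering a leader after a fault is a basic task. Self-stabilization asks for a protocol that elects a leader from every configuration and keeps it forever. This is impossible unless the agents know $n$ exactly, and even then it takes $n$ states [3, 8].

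*Loose stabilization* [19] drops the requirement that the safe configurations be closed under the dynamics. The population must reach them quickly and then keep its leader for a long time. The table shows the results for holding time $n^\tau$, where $\tau$ is constant.

| Protocol | Expected convergence time | States |
|---|---|---|
| Sudo et al. [20] | $O(\log^3 n)$ | $O(\log^5 n)$ |
| Sudo et al. [18] | $O(\log n)$ | $O(\log n)$ |
| Recent preprint [9] | $O(\log^2 n)$ | $O(\log\log n)$ |
| This work | $O(\log n)$ | $O(\log\log n)$ |

These works leave open whether the best time and space bounds can be attained together, as they can when all agents start in a prescribed state [6]. There are two obstacles. The protocol of [18] uses timers and a lottery that count to $\Theta(\log n)$. The protocol of [9] avoids such counters, but it only halves the number of surplus candidates in each round of length $\Theta(\log n)$.

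Our starting point is an idea of Ansaripour, Chatterjee, Henzinger, Lechner and Žikelić [4], who studied stabilization without closure in stochastic control. They use one function both to attract the system and to retain it. The function decreases in expectation above some level, and a gap separates that level from the unsafe states. We make three contributions.

1. **Certificates.** We give a finite-horizon, composable form of this certificate (Theorem 1). We use it to create and maintain a sparse set of agents and an oscillator.
2. **Protocol.** We obtain $O(\log\log n)$ states, $O(\log n)$ convergence time and holding time $n^\tau$ simultaneously, in the model of [18] (Theorem 2). The main new component is a race between two epidemics. With constantly many additional states and constant success probability, it selects between $1$ and $O(1)$ candidates in a single round.
3. **Optimality.** Adapting a density argument [1, 10], we show that $(1-o(1))\log_2\log n$ states are necessary, whatever the convergence time (Theorem 3). Together with the known time lower bound, this determines both complexities up to constant factors.

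**Organization.** Section 2 fixes the model and Section 3 develops the certificates. Section 4 presents the protocol and Section 5 the lower bounds. Sections 6 and 7 discuss related work and conclude. The appendices contain all deferred proofs.

## 2 Preliminaries

A protocol consists of a finite state set $Q$, a set of *leader* states, and a transition function $Q^2\to Q^2$. A *configuration* assigns a state to each agent. In each step, an ordered pair $(u,v)$ of distinct agents is chosen uniformly and updated by the transition function. We say that $u$ *reads* $v$, although both may change state. *Parallel time* is the number of steps divided by $n$.

**Definition 1 ([18, 19]).** A protocol is *loosely-stabilizing* with convergence time $t_c<\infty$ and holding time $t_h>0$ if there is a set $\mathcal S$ of configurations such that:

1. from every configuration, the expected parallel time to reach $\mathcal S$ is at most $t_c$;
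2. every configuration in $\mathcal S$ has exactly one leader, and the expected parallel time for which this agent remains the only leader is at least $t_h$.

**Assumptions.** We fix constants $a,\tau\ge1$. As in [18, 20], the protocol may depend on a number $N$ with $n\le N\le n^a$. We take $n$ sufficiently large. Logarithms are natural, and $c,C$ denote positive constants that may change between occurrences.

**Continuous time.** We let each ordered pair interact according to an independent Poisson process of rate $1/n$. Expected parallel hitting times are $(n-1)/n$ times their continuous counterparts, so we work in continuous time. We write $\xi_t$ for the configuration and $\mathcal L$ for the generator, so that $\mathcal Lf$ is the drift of $f(\xi_t)$.

Let $T=n^{\tau+1}$. A probability is *negligible* if it is $n^{-\omega(1)}$. A set $D$ of configurations *persists from* a stopping time $\sigma\le\infty$ if the probability that $\xi_t\notin D$ for some $t\in[\sigma,2T]$ is negligible. Estimates are uniform over the admissible initial configurations.

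## 3 Theoretical Results

**Prior work: stabilizing ranking supermartingales.** The certificate of [4] is a nonnegative function with bounded jumps and strictly negative drift above a level $M$. Outside the target set it exceeds $M$ by more than one jump. The drift brings the system down to level $M$, and a maximal inequality bounds the probability of climbing across the gap.

This bound applies to a single excursion above $M$. It does not yield the almost-sure stability asserted in [4, Theorem 1]. For example, a downward-biased reflected walk on $\{0,1,2,3\}$ admits the certificate $V(x)=x$ for the target $\{0,1,2\}$, yet it visits $3$ infinitely often. We therefore do not use that theorem. We make the bound per excursion exponentially small, as in Hajek's drift analysis [14], and sum over excursions.

**Definition 2 (Holding certificates).** A nonnegative function $V$ on configurations is a *holding certificate on $D$* if:

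1. *Strict decrease above level 1.* $\mathcal LV\le-1$ on $D\cap\{V>1\}$.
2. *Small steps.* An interaction from $D\cap\{V<2\}$ changes $V$ by at most $n^{-3/5}$.

Its *height* is $\max_D V$.

Only the values of $V$ on $D$ and its immediate successors matter.

**Theorem 1.** *Let $D$ persist from $\sigma$, and let $V$ be a holding certificate on $D$ of height $h$. Let $\sigma'\ge\sigma$ be the first time at which $V\le1$ or the configuration is outside $D$.*

1. *Given the history up to $\sigma<\infty$, the expectation of $\sigma'-\sigma$ is at most $h$.*
2. *The set $D\cap\{V<2\}$ persists from $\sigma'$, with additional failure probability at most $2nT\exp(-n^{1/10}/2)$. This item needs the decrease condition only where $1<V<2$.*

*Proof.* Between $\sigma$ and $\sigma'$, the process $V(\xi_t)+t-\sigma$ is a nonnegative supermartingale. Optional stopping gives item 1.

Put $\nu=n^{1/10}$ and $\Delta=n^{-3/5}$. On $D\cap\{1<V<2\}$,
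$$\mathcal Le^{\nu V}\le e^{\nu V}(-\nu+n\nu^2\Delta^2)\le0 .$$
An excursion above level 1 starts with $V\le1+\Delta$. By the maximal inequality for nonnegative supermartingales, it reaches level 2 before ending or leaving $D$ with probability at most $e^{-\nu(1-\Delta)}$. The expected number of excursions up to time $2T$ is at most $2nT$. ∎

The theorem can be applied repeatedly, each time on the set obtained before. The expected times add up. Most of our certificates have one of the following forms.

**Corollary 1.** *Let $Y\in\{0,\dots,n\}$ be a function of the configuration that changes by at most 1 per interaction. Let $n^{2/3}\le y\le n$, and let $c>0$ be constant.*

1. *If $\mathcal LY\ge cy$ on $D\cap\{Y<(1+c)y\}$, there is a certificate on $D$ of height $O(1)$ with $\{V<2\}=\{Y>y\}$.*
2. *If $\mathcal LY\le-cY$ on $D\cap\{Y>e^{-c}y\}$, there is one of height $O(1+\log(n/y))$ with $\{V<2\}=\{Y<y\}$.*

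*Proof.* Take $V=(2-(Y-y)/(cy))_+$ and $V=(2+c^{-1}\log(Y/y))_+$, respectively. In the second case use concavity of the logarithm. ∎

## 4 Electing and Keeping a Leader

**Outline of the method.** Each agent has a *level*, and the few agents at the top level form a *junta*. The junta drives a slow oscillation between three *colours*, from which the agents derive three *phases*. In phase 0 they test whether there is exactly one leader. If the test fails, all leaders resign in phase 1 and new candidates are selected in phase 2. A cyclic counter, the *tag*, replaces random choices.

**Parameters.** Let $L$ be the largest integer with $16^{2^L}\le N^{1/(4a)}$. Put
$$\varepsilon=\frac1{100a},\qquad\gamma=\frac\varepsilon4,\qquad k=\Big\lceil\frac{200(\tau+3)}\gamma\Big\rceil,\qquad b=\Big\lceil\frac1\varepsilon\Big\rceil,\qquad\lambda=\frac1{12b}.$$
Let $R$ be a sufficiently large constant multiple of $12b$, and put $\rho=1/R$ and $W=(\gamma R/16)\log n$. Every requirement on the size of $R$ will have the form $W\ge C\log n$, with $C$ independent of $R$.

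An agent stores:

- a level in $\{0,\dots,L\}$ and a tag in $\mathbb Z_R$;
- a colour in $\mathbb Z_3$ or the value *blank*, and a list of the last $k$ such values it has read;
- a phase in $\mathbb Z_3$ and a role (follower, candidate or leader);
- a set $\mathit{seen}\subseteq\{0,1\}$ and a *streak* in $\{0,\dots,4b\}$;
- four flags: *fresh*, *electing*, *marked* and *stopped*.

Only the level has a nonconstant range, so there are $O(L)=O(\log\log n)$ states.

---

**Algorithm 1.** Agent $u$ reads agent $v$. Tests of levels, tags, colours, phases and flags use the values before the interaction.

1. **Level.** If $u$ and $v$ have the same level, and it is below $L$, increment the level of $u$. Otherwise set it to $0$.
2. **Colour.**
   - If $v$ has tag $0$ and colour $i$, and $u$ is blank or has colour $i-1$, then $u$ takes colour $i$.
   - If $v$ has tag $1$ and colour $i$, and $u$ has colour $i-1$, then $u$ becomes blank.
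   - If $v$ has level $L$ and tag $2+i$ with $i\in\{0,1,2\}$, then $u$ takes colour $i$.
3. **Check** (if $u$ is in phase 0).
   - If $v$ is in phase 0, add $\mathit{seen}(v)$ to $\mathit{seen}(u)$.
   - If $u$ is fresh, it clears this flag and takes the parity of $v$'s tag as its *coin*. At this reading, a candidate $u$ becomes a leader on coin 1 and a follower on coin 0. If $u$ is then a leader, it adds the coin to $\mathit{seen}(u)$.
4. **Race** (if neither agent is in phase 0).
   - If $u$ is electing and in phase 2, and $v$ has level $L$, mark $u$.
   - If $v$ is marked and the tag of $u$ is divisible by $12b$, mark $u$.
   - If $v$ is marked, increment the streak of $u$, up to $4b$. Otherwise reset it to $0$.
   - If $u$ is stopped or its new streak is at least $3b$, stop $v$.
   - If $u$ is not stopped and its new streak is $4b$, then $u$ becomes a candidate.
5. **Phase.** Agent $u$ records the colour value of $v$. If its last $k$ records all equal its phase plus one, it increments its phase.
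   - On entering phase 0, it becomes fresh, unmarked and unstopped, with streak $0$ and $\mathit{seen}=\emptyset$.
   - On entering phase 1, it becomes an electing follower if $|\mathit{seen}|\ne1$. Otherwise it clears *electing*.
6. **Tag.** Increment the tag of $v$.

---

### 4.1 Junta and tags

Let $A_\ell$ be the number of agents at level $\ell$, and let $\delta=A_L/n$. Put
$$\alpha_\ell=2\cdot16^{-2^\ell},\qquad\beta_\ell=\tfrac89(\tfrac34)^{2^\ell},\qquad D_0=\{\alpha_\ell n<A_\ell<\beta_\ell n\text{ for all }\ell\}.$$

**Lemma 1.** *The set $D_0$ persists from a stopping time of mean $O(\log n)$. On $D_0$ we have $n^{-1/4}<\delta<n^{-\varepsilon}$.*

*Proof.* The bounds on $\delta$ follow from $\log n/(8a)<2^L\log16\le(\log n)/4$. By rule 1,
$$\mathcal LA_0=n-A_0-\sum_{\ell<L}\frac{A_\ell^2}n+O(1),\qquad\mathcal LA_{\ell+1}=\frac{A_\ell^2}n-A_{\ell+1}+O(1).$$
We apply Corollary 1 with $c=1/100$ and Theorem 1, one bound at a time.

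The upper bounds come first, in order of increasing $\ell$. They use $1-\beta_0-\beta_0^2=-1/9$ and $\beta_\ell^2=\frac89\beta_{\ell+1}$. Since $\sum_\ell\beta_\ell^2<0.79$, we then have $\mathcal LA_0\ge n/5-A_0$, which gives $A_0>n/8$. The other lower bounds follow in order from $\alpha_\ell^2=2\alpha_{\ell+1}$. The heights sum to $O(\sum_{\ell\le L}2^\ell)=O(\log n)$. ∎

We next show that tags behave like coins. The *type* of an agent is its pair of level and colour value. For an $R$-th root of unity $\omega\ne1$ and a type $q$, put
$$\zeta_q(\omega)=\sum_{u\text{ of type }q}\omega^{\mathrm{tag}(u)},\qquad\Psi=\max_{\omega\ne1}\sum_q|\zeta_q(\omega)|.$$
Suppose that $m$ agents have their type in some given set. By Fourier inversion, each tag occurs $\rho m\pm\Psi$ times among them.

**Lemma 2 (Proof in Appendix B).** *Let $\kappa=1-\cos(2\pi/R)$.*

1. *The set $\{\Psi\le n^{3/5}\}$ persists from time $\kappa^{-1}\log n$.*
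2. *If $\sigma$ is the exit time from $D_0$, then $\mathbb E[\Psi_t\mathbf 1_{t<\sigma}]\le C(e^{-\kappa t}\Psi_0+\sqrt n)$.*

### 4.2 Clock

Let $x_i$ be the fraction of agents with colour $i$. Put $s=x_0+x_1+x_2$ and $p_i=x_i/s$, and define
$$D_1=D_0\cap\{\Psi\le n^{3/5},\ s>\tfrac12,\ \min_ix_i>n^{-1/3}\},\qquad D_2=D_1\cap\{\min_ip_i<n^{-\gamma}\}.$$
A configuration is *settled* if the execution from it stays in $D_2$ throughout $[0,T]$ with probability at least $1-1/n$.

**Lemma 3 (Proof in Appendix C).** *From every configuration, a settled one is reached within time $O(\log n)$ with probability $\Omega(1)$.*

In $D_2$ some colour is always rare, which forces the colours to dominate in cyclic order.

**Lemma 4 (Proof in Appendix D).** *From a settled configuration, there are stopping times $t_j$, $j\ge j_0$, such that the following holds with probability $1-o(1)$. We have $t_{j_0}=O(\log n)$, and whenever $t_j\le T/2$:*

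1. *$4W\le t_{j+1}-t_j=O(\log n)$;*
2. *all agents have phase $j\bmod3$ throughout the window $I_j=[t_j+2W,t_j+4W]$;*
3. *each agent changes phase exactly once between $I_j$ and $I_{j+1}$.*

### 4.3 Election

The marked fraction $y$ grows at exponential rate $\lambda$. Stopping begins when $ny^{3b}\approx1$, and it takes a further time $\log n$ to reach most agents. Candidates begin to appear when $ny^{4b}\approx1$. The time between these two thresholds is
$$\frac1\lambda\Big(\frac1{3b}-\frac1{4b}\Big)\log n=\log n .$$
Thus the race is stopped just as the first few candidates appear, although the agents do not know $n$.

**Lemma 5 (Proof in Appendix E).** *There are constants $c_0,C_0>0$ with the following property. Start from a settled configuration, and let $I_j$ be a phase-1 window with $j\le j_0+10$. Let $E$ be an event, determined by the end of $I_j$, on which all agents are then unmarked, unstopped, electing followers with streak $0$. With probability at least $c_0\mathbb P[E]-o(1)$, the event $E$ occurs and, at the end of $I_{j+1}$, all agents are stopped and there are between $1$ and $C_0$ candidates.*

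**Theorem 2 (Main theorem).** *For all constants $a,\tau\ge1$ and all sufficiently large $n$ with $n\le N\le n^a$, Algorithm 1 is loosely-stabilizing with $O(\log\log n)$ states, convergence time $O(\log n)$ and holding time $n^\tau$.*

*Proof.* First start from a settled configuration. We discard the events, of total probability $o(1)$, that $D_2$ is left or Lemma 4 fails. By the epidemic bound (2) of Appendix A and a union bound, for large $R$ we may also assume the following. In each half of each window, chains of readings carry information from every agent to every other agent.

A *check* is a phase-0 window $I_j$ with $j>j_0$. Since $\Psi\le n^{3/5}$, each coin takes each value with conditional probability at least $1/3$.

*Claim 1. At the end of a check there are no candidates, and all marks, stops and streaks are clear. Every set $\mathit{seen}$ equals the set of coins tossed by the current leaders in this phase.*

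Every agent has entered phase 0 since the previous window and has reset these variables. Rule 4 does not affect agents in phase 0. All coins are tossed by the middle of the window, and the leaders' coins reach everybody by its end.

*Claim 2. If a check ends with $|\mathit{seen}|=1$, the set of leaders does not change until after the next check.*

No agent is electing in phases 1 and 2. Hence nobody resigns, nobody is marked and no candidate appears. In particular, if a check ends with exactly one leader, this leader is kept until time $T/2$.

*Claim 3. With probability $\Omega(1)$, one of the first three checks ends with exactly one leader.*

Suppose that a check ends with $|\mathit{seen}|\ne1$. All agents then become electing followers. By Lemma 5, with constant probability the race ends with between $1$ and $C_0$ candidates and all agents stopped. The candidates toss their coins afterwards, and exactly one obtains a 1 with probability at least $3^{-C_0}$.

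Suppose instead that a check ends with $|\mathit{seen}|=1$ and at least two leaders. By Claim 2, the same leaders toss again. The first two coins differ with probability at least $1/3$, and then the previous case applies. This proves Claim 3.

*The claims imply the theorem.* Let $g(\xi)$ be the probability that the execution from $\xi$ has one and the same unique leader throughout $[0,T/4]$. By Lemma 3 and the claims, there are a constant $q>0$ and a deterministic time $t^*=O(\log n)$ such that $\mathbb E[g(\xi_{t^*})]\ge q$ from every initial configuration.

Put $\mathcal S=\{g\ge q/2\}$. Its holding time is $\Omega(T)$, which exceeds $n^\tau$. Moreover, $\xi_{t^*}\in\mathcal S$ with probability at least $q/2$. By the Markov property, $m$ successive attempts all fail with probability at most $(1-q/2)^m$. The expected time to reach $\mathcal S$ is therefore at most $2t^*/q$. ∎

## 5 Lower Bounds

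Convergence time $\Omega(\log n)$ is necessary with any number of states. If all agents start as leaders, then $n-1$ of them must interact, and the coupon collector bound applies [18]. The state bound is also tight, even for protocols designed for one value of $n$.

**Theorem 3.** *Fix $\eta>0$. For large $n$, a loosely-stabilizing protocol with $m\le(1-\eta)\log_2\log n$ states has holding time at most $2m$.*

*Proof.* Consider any configuration, and a state $q_1$ held by at least $n/m$ agents. A leader must be reachable from the configuration in which all agents have state $q_1$. List the states in order of first appearance along such an execution. This gives $q_1,\dots,q_r$ with $r\le m$, where $q_r$ is a leader state and each $q_{i+1}$ is produced by a transition with both inputs in $\{q_1,\dots,q_i\}$.

Return to the given configuration. Let $Y_q$ count the agents in state $q$, and let $P_q$ be the rate of interactions that output $q$. Then $\mathcal LY_q\ge P_q-2Y_q$. By Doob's inequality, with probability $1-O(m^2n^{-1/3})\ge1/2$, the martingale parts of all $Y_q$ stay within $n^{2/3}$ on $[0,m]$. On this event, integration gives, for $0\le t\le t'\le m$,
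$$Y_q(t')\ge e^{-2(t'-t)}Y_q(t)+\int_t^{t'}e^{-2(t'-w)}P_q(w)\,dw-3n^{2/3}.$$

Put $d_i=1000(1000m)^{-2^{i-1}}$. Then $d_1=1/m$, $d_{i+1}=d_i^2/1000$, and $d_i=n^{-o(1)}$ for $i\le m$. Suppose that $q_1,\dots,q_i$ all have count at least $d_in$ at time $i-1$. Their counts stay above $d_in/8$ until time $i$, so $P_{q_{i+1}}\ge d_i^2n/100$ during this period. Hence $q_1,\dots,q_{i+1}$ all have count at least $d_{i+1}n$ at time $i$.

By induction, from every configuration two leaders coexist within time $m$ with probability at least $1/2$. The Markov property gives the result. ∎

**Limitations.** We have not optimized constants. Their dependence on $\tau$ is much worse than the linear dependence in [18]. Our time bound is in expectation, as Definition 1 requires. With high probability, the proof gives only $O(\log^2n)$.

## 6 Related Work

**Loose stabilization.** The notion is due to Sudo et al. [19], and Izumi [15] studied exponential holding times. We take from [18] the alternation of checks with elections that succeed with constant probability. Berenbrink et al. [5] gave a loosely-stabilizing clock with $O(\log n)$ states. The preprint [9] already has a recovering clock with $O(\log\log n)$ states, so we do not claim that bound for clocks as new.

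**Juntas and oscillators.** Level processes that repeatedly square a density were used by Gąsieniec and Stachowiak [12]. Dudek and Kosowski [11] built a self-stabilizing rock–paper–scissors oscillator, and Kosowski and Uznański [16] derived junta-driven clocks from it. Our clock follows their architecture. Its dynamics and logarithmic potential are of May–Leonard type [17]. Tags are a form of the synthetic coins of [1].

**Initialized leader election.** Berenbrink, Giakkoupis and Kling [6] achieved optimal time and space from a prescribed initial state. The idea of racing a slow epidemic against a fast one comes from their protocol, where it is one of several selection stages. We tune a single race to leave $O(1)$ candidates.

## 7 Conclusion

Loosely-stabilizing leader election with polynomial holding time requires $\Theta(\log n)$ expected time and $\Theta(\log\log n)$ states, and one protocol with deterministic transitions attains both. The optimal dependence on the holding exponent $\tau$ remains open.

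## A Tools from Probability and Martingale Theory

**Concentration.** Let $M$ be the compensated sum of those jumps of $f(\xi_t)$ that start in a set $D$. While $\xi_t\in D$, we have $df=\mathcal Lf\,dt+dM$. Suppose these jumps have size at most $\Delta$ and total rate at most $r$. Doob's inequality and the martingale Bernstein inequality [13] give
$$\mathbb E\sup_{t\le h}|M_t|^2\le4r\Delta^2h,\qquad\mathbb P\Big[\sup_{t\le h}|M_t|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2r\Delta^2h+2\Delta x}\Big).\tag{1}$$
For complex $f$, we treat real and imaginary parts separately.

If $\Delta=O(n^{-2/3})$, a union bound gives the following *tracking property*. Outside a negligible event, on every subinterval of $[0,2T]$ of length at most $\log^2n$ spent in $D$, the increment of $f$ is within $n^{-1/10}$ of $\int\mathcal Lf\,dt$.

**Epidemics.** Suppose information starts at one agent and spreads in one fixed direction of each interaction. The time $\vartheta_i$ to reach $i$ agents is a sum of independent exponential variables with rates $r_l=l(n-l)/n\ge1/2$, for $1\le l<i$. We have $1/r_l=1/l+1/(n-l)$ and $\sum_lr_l^{-2}=O(1)$. Hence, with an absolute constant $C$,
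$$\mathbb Ee^{\vartheta_i/3}=\prod_{l<i}\Big(1-\frac1{3r_l}\Big)^{-1}\le\frac{Cn^{2/3}}{(n-i+1)^{1/3}},\qquad\mathbb P[\vartheta_n>t]\le Cn^{2/3}e^{-t/3}.\tag{2}$$

**Change of measure.** Let $\mathbb P'$ be obtained by multiplying the rates of a predictable set of pairs by $1+B/\sqrt n$ during an interval of length at most 1. Its density process $Z$ solves $dZ=Z_-(B/\sqrt n)\,d\widetilde N$, where $\widetilde N$ is the compensated number of interactions of these pairs [7]. The drift of $Z^2$ is at most $B^2Z^2$, so $\mathbb EZ^2\le e^{B^2}$. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb P[E]\ge e^{-B^2}\,\mathbb P'[E]^2.\tag{3}$$

## B Proof of Lemma 2

Fix $\omega$, and regard $\zeta$ as a row vector. The new type of a reader depends only on its old type and the state of the agent it reads. Let $G_t(q,q')$ be the fraction of agents that would turn a reader of type $q$ into one of type $q'$. This is a stochastic matrix.

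An interaction changes neither the reader's tag nor the other agent's type. Therefore
$$d\zeta=\zeta\big((\omega-1)I+G_t-I\big)\,dt+O(1)\,dt+dM.\tag{4}$$
The error is measured in $\ell^1$ and accounts for the missing pairs $(u,u)$.

The matrix $G_t-I$ generates $\ell^1$-contractions, and $\operatorname{Re}(\omega-1)\le-\kappa$. So the linear part contracts by $e^{-\kappa h}$ over time $h$. Let $m_j=\sup_{j\le t\le j+1}\|M_t-M_j\|_1$. On $[j,j+1]$, the process $\zeta_t-(M_t-M_j)$ solves the linear equation with a forcing term of norm $O(1+m_j)$. Iterating over unit intervals gives
$$\|\zeta_t\|_1\le e^{-\kappa t}\|\zeta_0\|_1+C\sum_{0\le j\le t}e^{-\kappa(t-j)}(1+m_j).$$

There are $4(L+1)$ coordinates, each with jumps of size at most 3. By (1), all $m_j$ with $j\le2T$ are at most $n^{0.55}$ outside a negligible event. Since $\|\zeta_0\|_1\le n$, item 1 follows.

In $D_0$, a coordinate of level $\ell\ge1$ jumps at rate at most $2A_\ell+A_{\ell-1}\le3\beta_{\ell-1}n$. For the martingale stopped at $\sigma$, (1) thus gives
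$$\mathbb Em_j\le C\sqrt n\Big(1+\sum_\ell\sqrt{\beta_\ell}\Big)=O(\sqrt n).$$
Summing over the $R-1$ choices of $\omega$ proves item 2. ∎

**Remark 1.** Fix a constant $B$. Suppose that, for at most one unit of time, the rates of all pairs whose reader has colour 0 are multiplied by $1+B/\sqrt n$. This selection of pairs does not depend on tags, so it adds only $O(B(\|\zeta\|_1+1)/\sqrt n)$ to the drift in (4). For large $n$, all rates at most double. By Gronwall's inequality, item 2 remains valid for large $n$, with a constant independent of $B$.

## C Proof of Lemma 3

Rule 2 gives
$$\mathcal Lx_i=\rho\big[x_i(1-s+x_{i-1}-2x_{i+1})+\delta(1-3x_i)\big]+O\big((\Psi+1)/n\big).$$

*Claim 1. The set $D_1$ persists from a stopping time of mean $O(\log n)$.*

By Lemmas 1 and 2, this holds for $D_0\cap\{\Psi\le n^{3/5}\}$. On that set, if $s\le3/5$, then
$$\mathcal Ls\ge\rho\big[s(1-\tfrac43s)+3\delta(1-s)\big]-O(n^{-2/5})\ge\tfrac\rho5(s+n^{-1/4}).$$
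The second-order term in the drift of $\log(s+n^{-1/4})$ is $O(n^{-1/2})$, so this drift is at least $\rho/6$. Hence
$$V=\Big(2-6R\log\frac{s+n^{-1/4}}{0.55}\Big)_+$$
is a certificate of height $O(\log n)$, and $V<2$ implies $s>1/2$.

If $x_i<2n^{-1/3}$, then $\mathcal Lx_i\ge\rho n^{-1/4}/2$. So Corollary 1 gives certificates for $x_i>n^{-1/3}$. Theorem 1 proves the claim.

Now put $\Pi=p_0p_1+p_1p_2+p_2p_0$ and $F_i=p_{i-1}-2p_{i+1}+\Pi$. On $D_1$, Taylor's formula gives
$$\mathcal Lp_i=\rho\big[sp_iF_i+\tfrac\delta s(1-3p_i)\big]+O\big((\Psi+1)/n\big),\tag{5}$$
$$\mathcal L\log p_i=\rho\big[sF_i+\tfrac\delta s(p_i^{-1}-3)\big]+O(n^{-1/15}).\tag{6}$$
The jumps of $p_i$ are $O(1/n)$, and those of $\log p_i$ are $O(n^{-2/3})$. Let $\varpi$ be a primitive cube root of unity and $z=\sum_i\varpi^ip_i$. Then $|z|^2=1-3\Pi$ and $|p_i-1/3|\le|z|$.

*Claim 2. There is a constant $z_*>0$ with the following property. Fix a constant $K_0$, and start in $D_1$ with $\Psi\le K_0\sqrt n$. Let $\sigma$ be the first time that $|z|\ge z_*$ or $D_1$ is left. Then $\sigma=O(\log n)$ with probability $\Omega(1)$.*

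Linearizing at the uniform proportions gives
$$\sum_i\varpi^ip_iF_i=\tfrac13(\varpi-2\varpi^{-1})z+O(|z|^2),\qquad\operatorname{Re}(\varpi-2\varpi^{-1})=\tfrac12 .$$
Choose $z_*$ small and absorb the quadratic term into the coefficient of $z$. By (5), before $\sigma$ we have
$$\mathcal Lz=\mu z+O\big((\Psi+1)/n\big),\qquad\operatorname{Re}\mu\ge\rho/20,\quad|\mu|\le2\rho,$$
where $\mu$ depends on the configuration. Put $\Lambda_t=\int_0^t\mu\,dr$.

Let $\mathbb P'$ be the measure of Remark 1, with the rates changed on $[0,t_0]$. During this period $z$ has an additional drift $Bg/\sqrt n$, where $g$ is the drift caused by readers of colour 0. Counting their conversions and their transitions to blank gives
$$g=\rho sp_0p_1(\varpi-2+z)+o(1).$$
For small $z_*$ we have $\operatorname{Re}g\le-\rho/10$ and $|g|\le3\rho$. Fix a constant $0<t_0\le1$ so small that $\operatorname{Re}(e^{-\Lambda_t}g)\le-\rho/20$ for $t<\min(t_0,\sigma)$.

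Under $\mathbb P'$, variation of constants gives, for $t\le\sigma$,
$$e^{-\Lambda_t}z_t=z_0+\frac B{\sqrt n}\int_0^{\min(t,t_0)}e^{-\Lambda_r}g_r\,dr+J_t,$$
$$J_t=\int_0^te^{-\Lambda_r}\Big(dM_r+O\big((\Psi_r+1)/n\big)\,dr\Big).$$
The martingale $M$ has variance rate $O(1/n)$, and $|e^{-\Lambda_r}|\le e^{-\rho r/20}$. By Doob's inequality and Remark 1, $\mathbb E'\sup_{t\le\sigma}|J_t|\le K/\sqrt n$, where $K\ge1$ is independent of $B$. So $\sup_{t\le\sigma}|J_t|\le2K/\sqrt n$ with $\mathbb P'$-probability at least $1/2$.

If $|z_0|\ge3K/\sqrt n$, take $B=0$. Otherwise take $B=120K/(\rho t_0)$, so that the middle term has modulus at least $6K/\sqrt n$ from time $t_0$ on. In both cases, on the above event,
$$|z_t|\ge Ke^{\rho t/20}/\sqrt n\qquad(t_0\le t\le\sigma).$$
Since $|z_t|\le1$, this forces $\sigma=O(\log n)$. Inequality (3) proves the claim.

*Claim 3. Suppose that $D_1$ persists from a stopping time at which $|z|\ge z_*$. Then $D_2$ persists from a stopping time that is later by $O(\log n)$ in expectation.*

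Let $H=-\log(27p_0p_1p_2)$. This function is nonnegative, vanishes only at the centre of the simplex, and tends to infinity at the boundary. So there is a constant $h\in(0,1]$ such that $|z|\ge z_*$ implies $H\ge2h$. Also, $|z|$ is bounded away from zero on $\{H\ge h\}$.

If $H\le3\gamma\log n+1$, then $\delta/p_i=O(n^{3\gamma-\varepsilon})=o(1)$ for all $i$. Since $\sum_iF_i=-|z|^2$, equation (6) gives
$$\mathcal LH=\rho s|z|^2+o(1)\ge c\qquad\text{when }h\le H\le3\gamma\log n+1 .$$

Fix a constant $A\ge\max(1/c,1/h)$. Item 2 of Theorem 1, applied to $(2-A(H-h))_+$, shows that $D_1\cap\{H>h\}$ persists from the given time. On that set, $(2-A(H-3\gamma\log n))_+$ is a certificate of height $O(\log n)$. Finally, $H>3\gamma\log n$ implies $\min_ip_i<n^{-\gamma}$.

*The claims imply the lemma.* After the time in Claim 1, wait a further $\kappa^{-1}\log n$. By Lemma 2 and Markov's inequality, $\Psi\le K_0\sqrt n$ then holds with probability at least $1/2$, for a suitable $K_0$.

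Leaving $D_1$ has negligible probability. Claims 2 and 3 and Markov's inequality therefore give a stopping time from which $D_2$ persists, and which is $O(\log n)$ with probability $\Omega(1)$. The probability that this time is $O(\log n)$ but the configuration at it is not settled is at most $n$ times a negligible probability. ∎

## D Proof of Lemma 4

Assume that the execution stays in $D_2$ on $[0,T]$ and that each $\log p_i$ has the tracking property. Put $\theta=n^{-\gamma}$. By (6), the drift of $\log p_i$ is always at least $\rho sF_i-o(1)$, and it equals $\rho sF_i+o(1)$ when $p_i\ge\theta$. Call colour $i$ *scarce* if $p_i\le n^{-\gamma/200}$.

**One change of colour.** Suppose $p_j(t)\ge1/4$, and let $t'\ge t$ be the first time with $p_{j+1}\ge1/4$. We argue on $[t,\min(t',t+\log^2n)]$.

1. If $1/5\le p_j<1/4$ before $t'$, then $p_{j-1}>1/2$. So $p_{j+1}<\theta$ and $F_j\ge1/2-2\theta$. Thus $\log p_j$ has positive drift in this range, and $p_j\ge1/5$ throughout.
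2. If $p_{j-1}\ge\theta$, then $p_{j+1}<\theta$ and $F_{j-1}\le-p_j+2\theta$. So $\log p_{j-1}$ has drift at most $-\rho/11$. Hence $p_{j-1}(r)\le2\max(\theta,e^{-\rho(r-t)/11})$. As $e^{-\rho W/11}=n^{-\gamma/176}$, colour $j-1$ is scarce from time $t+W$ on.
3. From time $t+W$ on, $F_{j+1}\ge1/5-o(1)$, so $\log p_{j+1}$ has drift at least $\rho/11$. Since $p_{j+1}>n^{-1/3}$, we get $t'\le t+W+4R\log n$. At time $t'$, item 1 and the definition of $D_2$ give $p_{j+2}<\theta$.
4. When $p_{j+1}\ge\theta$, its logarithm has drift at most $2\rho$. So if $p_{j+1}(t)<\theta$, then $p_{j+1}\le2\theta e^{8\rho W}=2n^{-\gamma/2}$ up to time $t+4W$. In that case $t'\ge t+4W$.

Apply this first at time 0 to a most frequent colour, and then repeatedly. Denote the resulting times $t'$ by $t_j$, indexed so that $p_j(t_j)\ge1/4$. They satisfy $p_{j+1}(t_j)<\theta$ and have the stated spacing. Moreover,
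$$x_j\ge\tfrac1{10}\text{ on }[t_j,t_{j+1}],\qquad\text{colour }j+2\text{ is scarce on }[t_j+W,\,t_{j+1}+4W].\tag{7}$$

**Readings.** A reading shows a currently scarce colour with conditional probability at most $4n^{-\gamma/200}$. The expected number of runs of $k$ such readings by one agent in $[0,T]$ is at most $nT(4n^{-\gamma/200})^k=o(1)$. We may assume that there is none.

By (7), the readings of an agent during $[t_j+W,t_j+2W]$ can be coupled with independent trials of success probability $1/10$, where a success shows colour $j$. Each unit interval contains $k$ consecutive successes with a positive probability depending only on $k$. For large $R$, a union bound over agents and indices lets us assume that every agent completes a run of $k$ readings of colour $j$ at some time $r_j\in[t_j+W,t_j+2W]$.

**Phases.** Just after $r_j$, the agent's phase is $j$ or $j+1$. To enter phase $j+2$ during $(r_j,t_{j+1}+4W]$, it would need $k$ consecutive readings of colour $j+2$, all made after $r_j$. By (7), this does not happen.

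During this period the agent therefore changes phase at most once, and it has phase $j+1$ from $r_{j+1}$ on. Discarding the first index proves the lemma. ∎

## E Proof of Lemma 5

We work on $E$, starting at the end of $I_j$. Until the end of $I_{j+1}$, rule 4 applies to every pair. We stop all processes if $D_2$ is left, if Lemma 4 fails, or if a tracking property used below fails. These events have total probability $o(1)$. All probability bounds below are conditional on the history at the end of $I_j$ and hold apart from these events.

**Growth of the marks.** Let $y$ be the marked fraction. The fraction of agents whose tag is divisible by $12b$ is $\lambda+O(n^{-2/5})$. During $I_{j+1}$, as long as $y\le n^{-8\lambda}$, the two marking rules give
$$\mathcal Ly\ge\max(\lambda y/2,\,n^{-1/4}/2).$$
So $\log(y+n^{-1/4})$ has drift at least $\lambda/5$. By tracking, $y$ reaches $n^{-8\lambda}$ no later than $(2/\lambda)\log n$ after the start of $I_{j+1}$.

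Shift time so that this stopping time is labelled $-4\log n$. For large $R$ we have $2W\ge(2/\lambda+7)\log n$, so $I_{j+1}$ does not end before time $3\log n$.

Since $\delta\le n^{-12\lambda}$, we have $\mathcal L\log y=\lambda+O(n^{-\lambda})$ whenever $n^{-8\lambda}\le y\le3n^{-\lambda}$. By tracking, uniformly for $-4\log n\le t\le3\log n$,
$$y(t)\sim n^{-4\lambda}e^{\lambda t},\qquad ny(t)^{3b}\sim e^{t/4},\qquad ny(t)^{4b}\sim(e^t/n)^{1/3}.\tag{8}$$
Define $\bar y(t)=2n^{-4\lambda}e^{\lambda t}$ in this range, and $\bar y=2n^{-8\lambda}$ earlier. This is a continuous adapted upper bound for $y$, with logarithmic derivative at most $\lambda$.

*Claim 1. Let $q\in\{3b,4b\}$, and let $U_t$ be either the set of all agents or the set of unstopped agents. Let $K_t$ count the interactions in which a reader in $U_t$ obtains a streak of at least $q$. For every stopping time $\sigma\le3\log n$,*
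$$\mathbb EK_\sigma\le\mathbb E\int^\sigma(2\bar y)^q\,|U_t|\,dt,\tag{9}$$
*where the integral starts at the end of $I_j$.*

Let $N_i$ count the agents of $U_t$ with streak at least $i$, and put $w_i=(2\bar y)^{q-i}N_i$. For $i\ge1$, the drift of $N_i$ is at most $\bar yN_{i-1}-(1-1/n)N_i$. Since $q\lambda\le1/3$, the drift of $w_i$ is at most $(w_{i-1}-w_i)/2$. The intensity of $K$ is at most $w_{q-1}/2$. So $K+\sum_{i=1}^{q-1}w_i$ starts at zero and has drift at most $w_0/2$. This proves (9).

The period before $-4\log n$ has length $O(\log n)$, so it contributes $o(1)$ to the integral.

*Claim 2. With probability at least some constant $c_1>0$, a candidate appears.*

Call an interaction a *trigger* if the reader's new streak is at least $3b$, and let $K$ count triggers. By (8) and (9), $\mathbb EK_t\le Ce^{t/4}+o(1)$. Choose a constant $B>0$ with $\mathbb P[K_{-B}>0]\le1/8$.

Let $S_t$ be the number of stopped agents. Apart from triggers, it increases at rate at most $S_t$. If $K_{-B}=0$, then $S_{-B}=0$. Summing over unit intervals, we get for $-B\le t\le\log n$
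$$\mathbb E\big[e^{-t}S_t\mathbf 1_{K_{-B}=0}\big]\le\mathbb E\int_{-B}^te^{-r}\,dK_r\le Ce^B .$$
Put $t_1=\log n-B'$, with $B'$ a large constant. By Markov's inequality, $S_{t_1}\le n/4$ with probability at least $3/4$. In that case, choose a set $U$ of $\lfloor n/2\rfloor$ agents that are unstopped and unmarked at time $t_1$.

For $u\in U$, let $G_u$ be the event that $u$ makes exactly $4b$ readings during $(t_1,t_1+1]$, all of agents that were marked at time $t_1$. Given the history, these events are independent, each with probability
$$\pi=e^{-(n-1)/n}\,\frac{y(t_1)^{4b}}{(4b)!}.$$
By (8), $|U|\pi$ lies between a positive constant and $1/100$.

Independently of $G_u$, nobody reads $u$ during this interval with probability at least $1/e$. If both events occur, then $u$ stays unstopped and becomes a candidate. By Bonferroni's inequality, this happens for some $u$ with probability at least $|U|\pi/e-(|U|\pi)^2/2=\Omega(1)$.

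*Claim 3. For a suitable constant $C_0$, with probability at least $1-c_1/2-o(1)$, all agents are stopped by time $3\log n$ and at most $C_0$ candidates appear.*

Consider the analogous independent events, for the unmarked agents, of making exactly $3b$ readings of marked agents during $(B'',B''+1]$. By (8), none occurs with probability at most $\exp(-ce^{B''/4})$. Choose the constant $B''$ so that this is at most $c_1/4$. Except with this probability, some agent is stopped at time $t_2=B''+1$.

From then on, the stopped set contains an epidemic started at that agent. By (2), it covers all agents by time $3\log n$ with probability $1-O(n^{-1/3})$. Also by (2), the set $U_t$ of unstopped agents satisfies
$$\mathbb E\int_{t_2}^{3\log n}e^{t/3}|U_t|\,dt\le3e^{t_2/3}\sum_{i=1}^n\mathbb Ee^{\vartheta_i/3}=O(n^{4/3}).$$

Apply (9) with $q=4b$ to the unstopped agents. Take $\sigma=t_2$ if nobody is stopped at time $t_2$, and $\sigma=3\log n$ otherwise. From time $-4\log n$ on, $(2\bar y)^{4b}=O(n^{-4/3}e^{t/3})$. So the period before $t_2$ contributes $o(1)$, and the period after it contributes $O(1)$. By Markov's inequality, for large $C_0$, more than $C_0$ candidates appear by time $\sigma$ with probability at most $c_1/4$. This proves the claim.

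Once all agents are stopped, no further candidate appears. Claims 2 and 3 therefore prove the lemma with $c_0=c_1/3$. ∎
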